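# A Logarithmic Sampling Law for Robust Filtering of Single-Output Triangular Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how slowly a single-output system in triangular form may be sampled before its state can no longer be recovered. For order $n\ge2$ and globally Lipschitz nonlinearities with constant $\ell$, normalized so that $\ell$ is a rate, the largest sampling period that works for the whole class is of order $1/(\ell\log n)$. If all gaps are below $c/(\ell\log n)$ and bounded away from zero, a finite-window least-squares filter recovers the state with finite $\mathcal L_2$ gain. It converges practically on compact sets when Euler or higher-order approximate models are used. For every period above $C/(\ell\log n)$, some autonomous system of the class admits no convergent observer, although its Euler model is observable. The logarithm disappears if each of the first $n-1$ nonlinearities depends on its own state only. In that case any set of more than $n-1+13\ell|I|$ samples in an interval $I$ determines the state.

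## 1. Introduction

Sampled-data observers for nonlinear plants are usually designed in one of two ways. One may discretize the plant approximately and prove practical convergence as the period $T$ tends to zero [2]. Abbaszadeh and Marquez [1] take this route with the Euler model, whose Lipschitz constant is $T$ times that of the plant, and they maximize the admissible constant through LMIs. Alternatively, one may equip a continuous-time observer with an inter-sample predictor [4, 5, 6]. Either way one obtains a sufficient condition tied to a particular gain and Lyapunov function. Such a condition does not say how large the product of the period and the Lipschitz constant can be when every observer is allowed.

For linear systems the answer is classical. Observability of $(A,C)$ survives periodic sampling if $T<\pi/\|A\|$, whatever the order [8], and an average rate suffices for irregular sampling [9]. Much less is known for nonlinear systems. Preservation of observability under sufficiently fast sampling is studied in [7]. The bounds of [4, 5] cover triangular systems, but depend on the order through a high-gain design. For a scalar equation of order $n$, the theorem of de la Vallée Poussin [10] gives a sufficient sampling rate proportional to $n$. The sampling theorem of [11] concerns identification of the vector field, and [12] concerns error laws near singular sampling. We know of no matching upper and lower bounds in terms of the order.

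We obtain such bounds for the triangular form, the standard normal form of single-output systems that are observable for every input [3]. With $\ell$ and the critical period $T_n(\ell)$ defined in Section 2, we prove for globally Lipschitz nonlinearities that

$$\frac{c}{\ell\log n}\le T_n(\ell)\le\frac{C}{\ell\log n},\qquad n\ge2,$$

where $c$ and $C$ are absolute constants. Thus the order-independent bound of the linear theory fails, and it fails by exactly a logarithm. Equivalently, the maximal admissible Lipschitz constant at period $T$ is of order $1/(T\log n)$.

The proofs treat the index $j$ of the state as a second independent variable. Near an oscillating solution, $\dot e_j=e_{j+1}$ behaves like a Cauchy–Riemann equation in the $(j,t)$ plane. We absorb the nonlinearity into an exponential factor, as in the similarity principle for generalized analytic functions [13]. The approach is inspired by the work on the planar Landis conjecture in [14], where real-valuedness is decisive and a logarithm also appears. No result of [13] or [14] is used.

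Section 2 fixes the setting. Section 3 proves that a logarithmic sampling rate suffices. Section 4 proves that it is necessary and identifies a subclass that does not need it. Section 5 constructs the robust filter from exact or approximate models.

## 2. Filtering Framework

Consider the system with scalar states $x_1,\dots,x_n$, where $n\ge2$ and $x_{n+1}=0$:

$$\dot x_j=x_{j+1}+\varphi_j(x_1,\dots,x_j,u)+d_j,\qquad y_k=x_1(t_k)+v_k. \tag{1}$$

Here $u$ is a known input, $d$ is a disturbance, $v$ is measurement noise, and $0=t_0<t_1<\cdots$. The functions $\varphi_j(x,u(t))$ are measurable and locally bounded in $t$. For all $x,x',u$, we assume

$$|\varphi_j(x,u)-\varphi_j(x',u)|\le\sum_{i\le j}\ell^{\,j-i+1}|x_i-x_i'|. \tag{2}$$

For $\ell=1$ this says $|\partial\varphi_j/\partial x_i|\le1$. Other values of $\ell$ correspond to a change of time scale. For $\ell\ge1$, the class contains every triangular system with $|\partial\varphi_j/\partial x_i|\le\ell$.

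Let $T_n(\ell)$ be the supremum of all $T$ with the following property. For every system (1)–(2), and every schedule whose gaps are at most $T$ and bounded away from zero, some causal estimator has error tending to zero whenever $d=v=0$.

The difference $e$ of two undisturbed trajectories satisfies, almost everywhere,

$$|\dot e_j-e_{j+1}|\le\sum_{i\le j}\ell^{\,j-i+1}|e_i|,\qquad e_{n+1}=0. \tag{3}$$

We use two elementary facts about (3). First, the substitution $e_j(t)\mapsto\lambda^{j-1}e_j(\lambda t)$ replaces $\ell$ by $\lambda\ell$. Second,

$$X(t)=\max_j(2\ell)^{-j}|e_j(t)|\quad\text{satisfies}\quad|\dot X|\le4\ell X. \tag{4}$$

In particular, a solution that vanishes at one instant vanishes identically. Throughout, $\lesssim$, $\asymp$ and $O(\cdot)$ involve absolute constants only. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-3/2,3/2]$ and is supported in $[-2,2]$.

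## 3. Observability of Nonlinear Sampled-Data Systems

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $e$ be a real solution of (3) on an interval $I$ of length at least $Cn^2/\ell$. If $e_1$ has a zero in every closed subinterval of $I$ of length $c/(\ell\log n)$, then $e\equiv0$.*

The proof rests on two lemmas. We work with functions of $z=(j,t)\in\mathbb Z\times\mathbb R$, using counting measure in $j$, and write $\|\cdot\|$ for the $L^2$ norm. Set

$$(Sg)_j=g_{j+1},\qquad\nabla=S-1,\qquad P=\partial_t-i\nabla.$$

The symbol of $P$ on $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$ is

$$\hat P(\xi)=\sin\xi_1+i(\xi_2+1-\cos\xi_1).$$

It vanishes only at $0$ and at $\xi^*=(\pi,-2)$, and $|\hat P(\xi)|\gtrsim|\xi|$ for $|\xi|\le1$.

Fix two Fourier multipliers $\Pi$ and $\tilde\Pi$ with smooth, real, even symbols. The symbol of $\Pi$ equals $1$ near $0$ and is supported in $|\xi|\le1/8$. The symbol of $\tilde\Pi$ equals $1$ for $|\xi|\le1/4$ and is supported in $|\xi|\le1/2$. Define the local average

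$$\langle g\rangle(z_0)=\int(1+|z-z_0|)^{-4}|g(z)|\,dz.$$

It satisfies $\langle\langle g\rangle\rangle\lesssim\langle g\rangle$, $\|\langle g\rangle\|\lesssim\|g\|$ and $\langle S^mg\rangle\lesssim(1+|m|)^4\langle g\rangle$.

Let $L\ge8$ be an integer. In this section, *periodic* means of period $4L$ in both variables. For periodic $F$ with mean $F_{\rm av}$, put

$$[F]=|F_{\rm av}|+\sup_Q\Big(\frac1{|Q|}\int_Q|F-F_Q|^2\Big)^{1/2},$$

where $Q$ runs over squares of radius at least $1$ and $F_Q$ is the mean on $Q$. Let $\mathcal GF$ be obtained by applying the multiplier $\tilde\Pi/\hat P$ to $F-F_{\rm av}$ and adding $iF_{\rm av}j$. Then $P\mathcal GF=\tilde\Pi F$.

The first lemma is the usual BMO estimate for singular integrals [15], in the form needed here.

**Lemma 1.** *The function $U=\mathcal GF$ satisfies*

$$|\nabla U|+|\dot U|\lesssim[F]\log L,\qquad[\nabla U]\lesssim[F],\qquad|\nabla^2U|+|\nabla\dot U|+|\ddot U|\lesssim[F],$$

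*and $|U|\lesssim L[F]$ for $|j|\le2L$.*

**Proof:** The linear term obeys these bounds. Split the multiplier into pieces supported where $|\xi|\asymp2^{-l}$, $l\ge0$. Only the pieces with $2^l\lesssim L$ act on periodic functions.

We have $|\partial^\alpha(1/\hat P)|\lesssim|\xi|^{-1-|\alpha|}$ for each fixed $\alpha$. Hence, after $m\le2$ differences or derivatives, the kernel of the $l$-th piece has integral zero and is

$$O\big(2^{l(1-m)}\,2^{-2l}(1+2^{-l}|z|)^{-10}\big).$$

Means of $F$ over concentric squares of radii $\rho$ and $2\rho$ differ by $O([F])$. The convolution of this kernel with $F$ is therefore $O(2^{l(1-m)}[F])$. Summing over $l$ gives the three pointwise bounds.

To bound $[\nabla U]$, fix a square $Q$ of radius $\rho$. The pieces with $2^l>\rho$ vary over $Q$ by $O(\sum\rho2^{-l}[F])=O([F])$. The remaining pieces of $\nabla\mathcal G$ form a bounded multiplier. Its kernel has integral zero and is $O(\rho^8|z|^{-10})$ for $|z|\ge\rho$. Subtract $F_Q$ from $F$, apply Plancherel's theorem to the part on $3Q$, and apply the kernel bound to the rest. △

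The second lemma is a weighted estimate whose weight depends on the function being estimated.

**Lemma 2.** *There is an absolute constant $\eta\in(0,1/16)$ such that the following holds for all sufficiently large $L$. Put $\beta=\eta/\log L$ and $\varepsilon=\eta\beta$, and let $n\le L/2$. Let $a$ be real, Lipschitz in $t$, and supported in $[1,n]\times[-L,L]$. Suppose that*

$$\dot a-Sa=w+r,\qquad|w_j|\le\sum_{m\ge0}\varepsilon^{m+1}|a_{j-m}|.$$

*Then there is a nowhere vanishing complex function $Y$ such that:*

*(i) $\log|Y|$ is $1$-Lipschitz;*

*(ii) $|Y(j,t)|\ge e^{\beta L/2}|Y(j',t')|$ whenever $1\le j,j'\le n$, $L-1\le|t|\le L$ and $|t'|\le2$;*

*(iii) $\int_{\mathbb R}\langle a/Y\rangle(-1,t)^2\,dt\lesssim\|r/Y\|^2$.*

**Proof:** We use an absolute constant $\delta\in(0,1)$. It is fixed in Step 1, and $\eta$ is then taken small in terms of it.

*Step 1: construction of the weight.* Let $\nu=\pi/(2L)$. Define the periodic functions $U_0$ and $F_0=PU_0$ by

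$$U_0=-\beta L\,\chi(j/L)(1+\nu)^je^{i\nu t},\qquad|j|\le2L.$$

Then $U_0$ is $O(\beta)$-Lipschitz and $|F_0|\lesssim\beta$. Moreover $F_0$ vanishes on the box $\Lambda=\{|j|\le L,\ |t|\le2L\}$.

Let $\mathcal K$ be the set of periodic $F_1$ with $[F_1]\le3\delta\beta$. It is convex and weakly compact in $L^2$ of a period. For $F_1\in\mathcal K$, put

$$F=F_0+F_1,\qquad U=\mathcal GF,\qquad p=\nabla U,\qquad Y=i^je^{it}e^{U}.$$

By Lemma 1,

$$|p|+|\dot U|\lesssim\eta,\qquad[p]+|\nabla p|+|\dot p|+|\ddot U|\lesssim\beta. \tag{5}$$

This gives (i). Since $\mathcal GF_0=\tilde\Pi U_0=U_0+O(\beta)$, Lemma 1 also gives $U=U_0+O(\beta+\delta\beta L)$ on $\Lambda$. For $1\le j\le n$, we have $\operatorname{Re}U_0\le-0.9\beta L$ when $|t|\le2$, and $\operatorname{Re}U_0\ge-4\beta$ when $L-1\le|t|\le L$. So (ii) holds if $\delta$ is small and $L$ is large.

Let $N(p)=i(e^p-1-p)$ and $W=PU-N(p)$. Direct calculation gives

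$$\mathcal Ag:=Y^{-1}(\partial_t-S)(Yg)=Pg-i(e^p-1)\nabla g+Wg. \tag{6}$$

Define

$$g=a/Y,\qquad f=\Pi g,\qquad H=\tilde\Pi(Pg+Wf).$$

Among periodic functions $V_1$ that vanish outside the periodic copies of $\Lambda$ and satisfy $|V_1|\le\delta\beta$, consider the minimizers of $\int_\Lambda|H-V_1f|^2$. Associate with $F_1$ the nonempty convex set of the corresponding functions $V_1+N(p)$.

We have $[V_1]\le2\delta\beta$. Since $|N'|\lesssim\eta$ on the disc containing the values of $p$, we also have $[N(p)]\lesssim\eta\beta$. Thus this set lies in $\mathcal K$ for small $\eta$.

The functions $U$, $f$ and $H$ depend continuously on finitely many Fourier coefficients of $F_1$. Together with weak lower semicontinuity of the norm, this shows that the map has a weakly closed graph. A set-valued self-map of a nonempty compact convex subset of a locally convex space has a fixed point if its graph is closed and its values are nonempty and convex [16]. Take such a fixed point and write $V=F_0+V_1$. Then

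$$F=V+N(p),\qquad W=\tilde\Pi V-(1-\tilde\Pi)N(p), \tag{7}$$

and, by minimality,

$$|H-Vf|=(|H|-\delta\beta|f|)_+\quad\text{a.e. on }\Lambda. \tag{8}$$

By (5), $N(p)$ is $O(\eta\beta)$-Lipschitz. Hence $|(1-\tilde\Pi)N(p)|\lesssim\eta\beta$ and $|W|+|V|\lesssim\beta$.

The function $W-V=-(1-\tilde\Pi)F$ has spectrum in $|\xi|\ge1/4$, while $f$ has spectrum in $|\xi|\le1/8$. Therefore $\Pi(Wf)=\Pi(Vf)$, and

$$Pf=\Pi(H-Vf). \tag{9}$$

*Step 2: the conjugate wave.* Let

$$q=\bar Y/Y=q_0e^{-2i\operatorname{Im}U},\qquad q_0=(-1)^je^{-2it}.$$

The frequency of $q_0$ is $\xi^*$. We claim that

$$|\Pi q|+|\tilde\Pi Pq|\lesssim\beta^2,\qquad|\tilde\Pi(\bar Wq)|\lesssim\eta\beta. \tag{10}$$

Fix $z_0$. By (5), $2\operatorname{Im}U=\alpha+\sigma$, where $\alpha$ is real affine with slopes $O(\eta)$ and $|\sigma|\lesssim\beta(1+|z-z_0|)^2$. The function $\sigma$ is real and has spectrum in $|\xi|\le1/2$. Thus $q_0e^{-i\alpha}(1-i\sigma)$ has spectrum within $1/2+O(\eta)$ of $\xi^*$, and is annihilated by $\Pi$ and $\tilde\Pi P$. It differs from $q$ by at most $\sigma^2/2$. The kernels of these operators decay rapidly, so the first bound follows at $z_0$.

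For the second bound, use (7). The part $(1-\tilde\Pi)N(p)$ contributes $O(\eta\beta)$. In $\tilde\Pi\big((\tilde\Pi\bar V)q\big)(z_0)$, replace $e^{-2i\operatorname{Im}U}$ by its value at $z_0$. This costs $O(\eta\beta)$, and what remains is a multiple of $\tilde\Pi\big((\tilde\Pi\bar V)q_0\big)=0$.

*Step 3: a local estimate.* Fix $z_0=(j_0,t_0)$ and put

$$\kappa=f(z_0),\qquad h=g-\kappa-\bar\kappa q,$$

$$D=\langle h\rangle(z_0),\qquad E=\langle f-\kappa\rangle(z_0),\qquad\rho=\langle r/Y\rangle(z_0).$$

The function $Yh=a-2\operatorname{Re}(\kappa Y)$ is real, so $h=\bar hq$. Decompose

$$h=\Pi h+q_0\Pi(\bar q_0h)+\Gamma Ph,$$

where $\Gamma$ has symbol $\big(1-\hat\Pi(\xi)-\hat\Pi(\xi-\xi^*)\big)/\hat P(\xi)$. This symbol is smooth. It differs from $(1+i\xi_2)^{-1}$ by a function that is $O((1+|\xi_2|)^{-2})$ together with its derivatives. Hence the kernel of $\Gamma$ is bounded and rapidly decreasing.

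Since $\bar q_0h=e^{-2i\operatorname{Im}U}\bar h$ and $\Pi$ has a real kernel,

$$|\Pi(\bar q_0h)|\le|\Pi h|+O(\eta)\langle h\rangle.$$

By (6), $|Ph|\lesssim|\mathcal Ah|+\eta(|h|+|Sh|)$. Consequently $|h|\lesssim|\Pi h|+\langle\mathcal Ah\rangle+\eta\langle h\rangle$. As $h$ is bounded, we may average at $z_0$ and absorb the last term:

$$D\lesssim\langle\Pi h\rangle(z_0)+\langle\mathcal Ah\rangle(z_0).$$

Now $\mathcal A1=W$ and $\mathcal Aq=\bar Wq$, so

$$\Pi h=f-\kappa-\bar\kappa\,\Pi q,\qquad\mathcal Ah=\mathcal Ag-\kappa W-\bar\kappa\bar Wq.$$

Also $\mathcal Ag=(w+r)/Y$. The hypothesis on $w$ and (i) give

$$\langle\mathcal Ag\rangle(z_0)\lesssim\rho+\varepsilon\langle g\rangle(z_0)\lesssim\rho+\varepsilon(|\kappa|+D).$$

Combining these facts with (10), we obtain

$$D\lesssim E+\beta|\kappa|+\rho. \tag{11}$$

Next, apply (6) to $h$. This gives the identity

$$Pg+Wf=\mathcal Ag+\bar\kappa(Pq-\bar Wq)+i(e^p-1)\nabla h-Wh+W(f-\kappa).$$

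Apply $\tilde\Pi$ at $z_0$ and use (10), (11), $\varepsilon=\eta\beta$ and $\beta\le\eta$. The result is $|H(z_0)|\lesssim\eta\beta|\kappa|+\eta E+\rho$. For small $\eta$, therefore,

$$|H(z_0)|\le\delta\beta|f(z_0)|+O(\eta E+\rho). \tag{12}$$

Finally, suppose that $a$ vanishes on $\{j_0,j_0+1\}\times[t_0-1,t_0+1]$. Since $Sq=-q+O(\eta)$, we then have $h+Sh=-2\kappa+O(\eta|\kappa|)$ on $\{j_0\}\times[t_0-1,t_0+1]$. Hence $|\kappa|\lesssim D$, and (11) gives

$$|\kappa|+D\lesssim E+\rho. \tag{13}$$

This applies whenever $z_0\notin\Lambda$, and also whenever $j_0=-1$.

*Step 4: the global estimate.* Regard $E$ and $\rho$ as functions of $z_0$. On $\Lambda$, (8) and (12) give

$$|H-Vf|\lesssim\eta E+\rho.$$

Off $\Lambda$, the same bound follows from (12), (13) and $|V|\lesssim\beta$. By Minkowski's inequality, Plancherel's theorem and (9),

$$\|E\|\le\int(1+|z|)^{-4}\|f(\cdot+z)-f\|\,dz\lesssim\big\||\xi|\hat f\big\|\lesssim\|Pf\|\lesssim\eta\|E\|+\|\rho\|.$$

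These norms are finite because $g$ is bounded and compactly supported. Hence $\|E\|\lesssim\|\rho\|\lesssim\|r/Y\|$. On the line $j_0=-1$, (13) gives $\langle g\rangle\lesssim|\kappa|+D\lesssim E+\rho$. This proves (iii). △

**Proof of Theorem 1:** Take $L=L_0n^2$, with $L_0$ a large absolute integer, and let $\beta,\varepsilon$ be as in Lemma 2. Rescale time so that $\ell$ becomes $\varepsilon$. It suffices to show that $e\equiv0$ if (3) holds on $[-L,L]$ and $e_1$ has a zero in every subinterval of length $\tau$, where $\tau\le1$ is a small absolute constant. In the original time these lengths are $2L\varepsilon/\ell\lesssim n^2/\ell$ and $\tau\varepsilon/\ell\gtrsim1/(\ell\log n)$.

Let $\theta(t)=\min\{1,(L-|t|)_+\}$. Put $a_j=\theta e_j$ for $1\le j\le n$, and $a_j=0$ otherwise. Lemma 2 applies with

$$r_0=-a_1,\qquad r_j=\dot\theta e_j\quad(1\le j\le n),$$

and all other $r_j$ equal to zero. Write $g=a/Y$ and $G(t)=\langle g\rangle(-1,t)$, so that $\|G\|\lesssim\|r/Y\|$.

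We first remove the boundary term $r_0$. From $|a_2(t)|\le\int_{t-1}^{t+1}(|a_2|+|\dot a_2|)$, the equation for $a_2$, and (i), we get

$$\|g_2\|\lesssim\|G\|+\|r/Y\|\lesssim\|r/Y\|.$$

Every interval of length $\tau$ contains a zero of $a_1$, so $|a_1(t)|\le\int_{t-\tau}^{t+\tau}|\dot a_1|$. Since $\|g_1\|\asymp\|r_0/Y_0\|$, it follows that

$$\|r_0/Y_0\|\lesssim\tau\big(\|g_2\|+\|g_1\|+\|r_1/Y_1\|\big)\lesssim\tau\|r/Y\|.$$

For small $\tau$ this term is absorbed, and we conclude that

$$\|G\|\lesssim\|\dot\theta e/Y\|. \tag{14}$$

Now use (4) with $\ell=\varepsilon$, noting that $(2\varepsilon)^nX\le\max_j|e_j|\le X$. For $|t|\le1$,

$$G(t)\gtrsim n^{-4}\sum_{j=1}^n\int_{-1}^1|e_j/Y_j|.$$

The right side of (14) involves only $L-1\le|t|\le L$. Hence (ii) and (14) yield

$$(2\varepsilon)^nX(0)\lesssim n^5e^{4\varepsilon L-\beta L/2}X(0)\le n^5e^{-\beta L/4}X(0).$$

Here $n\le\sqrt L$, $\beta L=\eta L/\log L$, and $\varepsilon=\eta^2/\log L$. If $L_0$ is large, the inequality forces $X(0)=0$. △

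**Remark 1.** The proof uses the single output twice. In (8), a scalar potential can cancel $H$ because $f$ is a scalar. In Step 3, the waves at the two zeros of $\hat P$ are tied together because $a$ is real. No claim is made here for several outputs.

## 4. Loss of Observability and the Euler Approximation

The logarithm in Theorem 1 cannot be removed.

**Theorem 2.** *There is an absolute constant $C'$ with the following property. For all $n\ge2$, $\ell>0$ and $T\ge C'/(\ell\log n)$, some autonomous system (1)–(2) has two undisturbed trajectories whose outputs agree at every time $kT$ and whose difference does not tend to zero.*

We construct an error that oscillates rapidly in its first component and slowly in its last. Over $\Omega$ nested scales, the local frequency can be lowered from $\Omega$ to order one near a chosen point. At such a point, one oscillation can be deleted. Doing this periodically in time lowers the frequency slightly, and the operation can then be repeated.

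**Lemma 3.** *There are absolute constants $C_0,k_0\ge1$ with the following property. For every integer $M\ge1$ and every $0<\Omega\le M$, there are smooth real functions $e_1,\dots,e_{n_0}$, bounded together with their derivatives, such that $n_0\le2^{10M}$ and $e_1=\sin\Omega t$. With $e_{n_0+1}=0$, the residuals $w_j=\dot e_j-e_{j+1}$ satisfy*

$$w_1=0,\qquad|w_j|\le C_0\sum_{i=\max(2,\,j-k_0)}^j|e_i|\quad(j\ge2). \tag{15}$$

**Proof:** Put $R=4^{M+1}$, $J=MR$ and $\nu=2\pi/R$. We call the index $j$ a *level*.

*Step 1: one block.* Given $2\le\omega\le M$, we construct nonvanishing complex functions $Y_j$ for $|j|\le J$. The first is a multiple of $e^{i\omega t}$, and the last is a multiple of $e^{i(\omega-\nu)t}$.

Let $m=\lfloor\omega\rfloor-1$. For $0\le k\le m$, define

$$\omega_k=\omega-m+k\in[k+1,k+2),\qquad W_k=j\log\omega_k+i\omega_kt.$$

The cutoff $\chi_k=\chi\big(j/((k+1)4^k)\big)\chi(t/4^k)$ is supported in the box

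$$B_k=\{|j|\le2(k+1)4^k,\ |t|\le2\cdot4^k\},$$

and $\chi_{k+1}=1$ on $B_k$. For $|t|\le R/2$, set

$$U=W_m+\sum_{k<m}\chi_k(W_k-W_{k+1}),$$

and extend $U-W_m$ with period $R$ in $t$.

Define the local frequency $\varpi(j,t)$ to be $\omega_k$, where $k<m$ is the least index with $(j,t)\in B_k$. If there is no such index, put $\varpi=\omega$. Extend $\varpi$ periodically as well. It changes by at most $1$ between points at distance at most $1$.

On $B_k\setminus B_{k-1}$, with $B_{-1}=\emptyset$, we have

$$U=W_{k+1}+\chi_k(W_k-W_{k+1}),\qquad|W_k-W_{k+1}|\lesssim4^k.$$

Treating $j$ as a real variable, we therefore have, everywhere,

$$\dot U=i\varpi+O(1),\qquad\partial_jU=\log\varpi+O(1/\varpi).$$

Next we delete one oscillation per period. Let $\Psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $|t|\le R/2$, put

$$\Theta(j,t)=0\quad(j\le0),\qquad\Theta(j,t)=-2\pi\Psi(t/j)\quad(1\le j\le R/4).$$

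For $R/4\le j\le J$, interpolate linearly in $j$ between $\Theta(R/4,t)$ and $-\nu t-\pi$. Then $e^{i\Theta}$ extends to a smooth $R$-periodic function of $t$, and $|\dot\Theta|\lesssim1$.

We claim that $\Theta(j+1,t)-\Theta(j,t)=O(1/\varpi)$ modulo $2\pi$. For $0\le j<R/4$, this difference is nonzero modulo $2\pi$ only where $|t|\le j+1$. There it is $O(1/(j+1))$, while $\varpi\lesssim\log(j+2)$. For $j\ge R/4$, it is $O(1/R)$, while $\varpi\le M$. This proves the claim.

For any constant $A\ne0$, the functions $Y_j=Ai^je^{U+i\Theta}$ thus satisfy

$$\dot Y_j/Y_j=i\varpi+O(1),\qquad Y_{j+1}/Y_j=i\varpi\,e^{O(1/\varpi)}. \tag{16}$$

They have the required form at $j=\pm J$. On the levels $-J\le j<-J/2$, they form an exact wave with $\dot Y_j=Y_{j+1}$.

*Step 2: concatenation.* Let $\varpi_1$ be a large absolute constant. Start with $Y_1=-ie^{i\Omega t}$. As long as the current frequency is at least $\varpi_1+3$, attach a block, identifying its first level with the last existing level. Then attach two further levels by $Y_{j+1}=\dot Y_j$.

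At most $MR/2$ blocks are used, so $n_0\le M^2R^2+3\le2^{10M}$. On the last three levels put $e_j=\operatorname{Re}Y_j$. There $w_j=0$, except that $w_{n_0}=-\omega^2e_{n_0-1}$ with $\omega<\varpi_1+3$. Thus (15) holds on these levels.

*Step 3: passage to real functions.* On the other levels, put $x_j=\operatorname{Re}Y_j$ and $\rho_j=\dot x_j-x_{j+1}$. By (16), $|\rho_j|\lesssim|Y_j|$. Since $x_j$ has zeros, this does not yet give (15), and we make a local correction.

For every zero $t_*$ of $x_j$ at which $\varpi_*:=\varpi(j,t_*)\ge\varpi_1$, subtract from $x_j$ the function

$$\chi\big(4\varpi_*(t-t_*)\big)\int_{t_*}^t\rho_j.$$

Call the result $e_j$. Each correction is $O(|Y_j|/\varpi)$, and its derivative is $O(|Y_j|)$. Hence $|w_j|\lesssim|Y_j|$ everywhere.

If $\varpi_1$ is large, (16) shows that on the support of a correction the phase of $Y_j$ lies within $0.6$ of $\pi/2$ modulo $\pi$. The phase of $Y_{j+1}$ there lies within $0.7$ of $0$ modulo $\pi$. Since $0.6+0.7<\pi/2$, corrections on adjacent levels have disjoint supports. Corrections on the same level also have disjoint supports. It follows that

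$$w_j=0\quad\text{for }|t-t_*|\le1/(4\varpi_*).$$

Consider a point outside these intervals. If $\varpi\ge\varpi_1+2$, the phase of $Y_j$ is at least $0.2$ away from $\pi/2$ modulo $\pi$. Then $|e_j|\ge0.1|Y_j|$, which gives $|w_j|\lesssim|e_j|$.

If $\varpi<\varpi_1+2$, the point lies in one of the boxes $B_k$ with $k<\varpi_1+2$, whose size is bounded by an absolute constant. Keeping $t$ fixed, descend a bounded number of levels to two consecutive levels $j',j'+1$ of the same block on which $\varpi\ge\varpi_1+2$. Their phases differ by $\pi/2+O(1/\varpi_1)$, so

$$|e_{j'}|/|Y_{j'}|+|e_{j'+1}|/|Y_{j'+1}|\ge1/2.$$

By (16), $|Y_{j'}|\asymp|Y_{j'+1}|\asymp|Y_j|$. Hence $|w_j|\lesssim|e_{j'}|+|e_{j'+1}|$, and $j'\ge2$ by construction.

Finally, the first levels form an exact wave and need no correction. Thus $e_1=\sin\Omega t$ and $w_1=0$. Each $Y_j$ is a smooth periodic function times an exponential $e^{i\omega t}$, so every $e_j$ is bounded with bounded derivatives. △

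**Proof of Theorem 2:** If $n<2^{10}$, take $C'$ large enough that $\pi/T\le\ell$. Let $\varphi_2=-(\pi/T)^2x_1$ and let all other $\varphi_j$ vanish. The zero trajectory and the trajectory with $x_1=\sin(\pi t/T)$ have the same samples.

Otherwise take $M=\lfloor(\log_2n)/10\rfloor$ and $\Omega=\pi C_0/(\ell T)$. For large $C'$ we have $\Omega\le M$. Apply Lemma 3, pad with zero components up to order $n$, and rescale with $\lambda=\ell/C_0$. We obtain $e_1=\sin(\pi t/T)$, $w_1=0$ and

$$|w_j|\le\sum_{i=\max(2,\,j-k_0)}^j\ell^{\,j-i+1}|e_i|.$$

Let $x^\circ(t)=(Kt,K,0,\dots,0)$ with $K$ large, and let $\vartheta$ be the inverse function of $t\mapsto Kt+e_1(t)$. Set $\varphi_1=0$. For $j\ge2$, set

$$b_j(x)=\sum_{i=\max(2,\,j-k_0)}^j\ell^{\,j-i+1}|x_i-x_i^\circ|,\qquad\varphi_j(x)=\operatorname{median}\{-b_j(x),\,w_j(\vartheta(x_1)),\,b_j(x)\}.$$

These functions are autonomous because $x_i^\circ$ is constant for $i\ge2$. The Lipschitz constant of $w_j\circ\vartheta$ tends to zero as $K\to\infty$, so (2) holds for large $K$.

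Along $x^\circ$ we have $\varphi_j=0$, and along $x^\circ+e$ we have $\varphi_j=w_j$. Both are therefore trajectories. Their outputs agree at every $kT$, and $e$ does not tend to zero. △

**Remark 2.** The Euler model of (1) is $x_j^+=x_j+Tx_{j+1}+T\varphi_j(x_1,\dots,x_j,u)$. Solving successively for $x_2,\dots,x_n$ shows that $n$ consecutive outputs determine its state, for every $T>0$. The Euler model therefore gives no warning of Theorem 2. Moreover, for $\ell=1$ and large $K$, the vector field just constructed has a Euclidean Lipschitz constant bounded independently of $n$. The discrete Lipschitz constant $\gamma_d=T\gamma_c$ used in [1] can thus be arbitrarily small while the true sampled plant admits no observer.

### 4.1 Systems Without the Logarithm

Lemma 3 uses the dependence of $\varphi_j$ on lower components. Call (1) a *chain* if $\varphi_j$ depends only on $x_j$ and $u$ for every $j<n$, while $\varphi_n$ may depend on the whole state. This includes the scalar equation $y^{(n)}=\varphi(y,\dots,y^{(n-1)},u)$. For chains, an average sampling rate independent of the order suffices, as it does for linear systems [9]. The proof below uses Rolle's theorem in the manner of Bang [17].

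**Theorem 3.** *The outputs of two distinct undisturbed trajectories of a chain satisfying (2) agree at no more than $n-1+13\ell|I|$ points of any compact interval $I$.*

**Proof:** Rescale to $\ell=1$. The error satisfies (3), and $\dot e_j=e_{j+1}+b_j(t)e_j$ with $|b_j|\le1$ for $j<n$. Suppose that $e_1$ has $Z\ge n$ zeros $t_1^1<\dots<t_Z^1$ in $I$. Rolle's theorem, applied with an integrating factor, gives zeros $t_k^j$ of $e_j$ such that

$$t_k^j<t_k^{j+1}<t_{k+1}^j.$$

Put $M=Z-n+1$ and $s_k=t_k^n$ for $k\le M$. For $k>M$, put $s_k=\max I$.

We claim that for each $k\le M$ there is $m\in[1,n-1]$ with $s_{k+m}-s_k>m/13$. Suppose not, and shift time so that $s_k=0$. The points $\tau_m=t_{k+m}^{n-m}$ increase from $\tau_0=0$ and satisfy $\tau_m\le s_{k+m}\le m/13$.

The functions $z_m=2^me_{n-m}$ vanish at $\tau_m$. With $X=\max_m|z_m|$, they satisfy

$$|\dot z_0|\le2X,\qquad|\dot z_m-2z_{m-1}|\le|z_m|\quad(m\ge1).$$

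In particular $X(t)\le e^{3|t|}X(0)$. We show by induction that

$$|z_m(t)|\le3^{-m-1}X(0)\,e^{7(|t-\tau_m|+\tau_m)}. \tag{17}$$

The case $m=0$ follows by integration. For the induction step, use

$$|z_m(t)|\le2\Big|\int_{\tau_m}^te^{|t-s|}|z_{m-1}(s)|\,ds\Big|$$

and $|s-\tau_{m-1}|+\tau_{m-1}\le|s-\tau_m|+\tau_m$. The integration supplies the factor $2/(7-1)=1/3$.

Since $e^{14/13}<3$, (17) at $t=0$ gives $X(0)\le X(0)/3$. Thus $e\equiv0$, a contradiction, and the claim follows.

Start at $k=1$ and repeatedly pass from $k$ to $k+m$ until the index exceeds $M$. Adding the resulting inequalities gives $|I|>M/13$. △

## 5. Nonlinear $H_\infty$ Observer Synthesis

We now turn uniqueness into a robust filter, using a finite-window estimator of the kind studied in [18]. Assume that all sampling gaps are at least $T_0>0$. Consider the windows $I_k=[t_k-T_w,t_k]$ with $t_k\ge T_w$, under either of the following hypotheses.

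**(a)** All gaps are at most $c/(\ell\log n)$ and $T_w\ge Cn^2/\ell$, with $c,C$ as in Theorem 1.

**(b)** The system is a chain, and each window contains more than $n-1+13\ell T_w$ samples.

Let $x(\cdot;\xi)$ be the undisturbed solution on $I_k$ that starts at $\xi$. Let $\mathcal X$ be a compact set containing $x(t_k-T_w)$. Suppose that an approximate model $x^a(\cdot;\xi)$, continuous in $\xi$, satisfies

$$|x^a(t;\xi)-x(t;\xi)|\le\Delta,\qquad t\in I_k,\ \xi\in\mathcal X.$$

The filter is

$$\hat\xi\in\arg\min_{\xi\in\mathcal X}\sum_{t_i\in I_k}|y_i-x_1^a(t_i;\xi)|^2,\qquad\hat x_k=x^a(t_k;\hat\xi). \tag{18}$$

With the exact model, we may take $\Delta=0$ and $\mathcal X=\mathbb R^n$.

**Theorem 4.** *Consider (1)–(2), with gaps at least $T_0$, under (a) or (b). There is a constant $\mu$, depending only on $n,\ell,T_0,T_w$, such that*

$$|\hat x_k-x(t_k)|\le\mu\Big(\|d\|_{L^2(I_k)}+\Big(\sum_{t_i\in I_k}|v_i|^2\Big)^{1/2}+\Delta\Big). \tag{19}$$

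*With the exact model, the noise-free estimate is exact for $t_k\ge T_w$, and*

$$\sum_{t_k\ge T_w}|\hat x_k-x(t_k)|^2\le2\mu^2(1+T_w/T_0)\big(\|d\|_{L^2}^2+\|v\|_{\ell^2}^2\big).$$

**Proof:** We first show that every difference $e$ of undisturbed trajectories satisfies

$$\max_{I_k}|e|\le K\Big(\sum_{t_i\in I_k}|e_1(t_i)|^2\Big)^{1/2}, \tag{20}$$

with $K$ depending only on $n,\ell,T_0,T_w$.

Otherwise, after translation and normalization, there are solutions of (3) on a fixed window with maximum norm $1$ whose sampled outputs tend to zero. They are uniformly Lipschitz, and their sampling sets are $T_0$-separated. Along a subsequence, both the solutions and the sampling sets converge. The integrated form of (3) passes to the limit, as do the chain inequalities in case (b) and the condition on the sampling set. The limit is a nonzero solution whose first component vanishes at all its samples. This contradicts Theorem 1 in case (a), and the proof of Theorem 3 in case (b).

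Inequality (20) also makes the exact least-squares cost coercive, so the minimum in (18) exists in both settings.

Let $\xi_0=x(t_k-T_w)$, and let $\mathcal E$ denote the expression in parentheses in (19). In the rest of the proof, constants may depend on $n,\ell,T_0,T_w$. Grönwall's inequality bounds $|x-x(\cdot;\xi_0)|$ on $I_k$ by a constant times $\|d\|_{L^2(I_k)}$. Hence the square root of the cost at $\xi_0$ is at most a constant times $\mathcal E$. The same is then true at $\hat\xi$.

By the triangle inequality, the sampled outputs of $x(\cdot;\hat\xi)$ and $x(\cdot;\xi_0)$ differ by at most a constant times $\mathcal E$. Applying (20) proves (19). The last assertion follows because each instant belongs to at most $1+T_w/T_0$ windows. △

Theorems 4 and 2 together give the two bounds on $T_n(\ell)$ stated in the introduction.

**Example.** Consider $y^{(10)}=\varphi(y,\dots,y^{(9)},u)$, with all partial derivatives in the state bounded by $1$. By Theorem 3, any $140$ distinct samples in a window of length $10$ determine the state, even if they arrive in a few bursts. For order $100$, the corresponding number is $230$. The bound on the required long-run rate is the same for both orders. By Theorem 2, no rate that is uniform in the order exists once the intermediate equations contain general triangular terms.

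### 5.1 Higher Order Approximate Models

The constant $\mu$ in (19) does not depend on the approximate model, and no Lipschitz bound on that model is required. Suppose the input is bounded and is held constant on the cells of an integration grid of mesh $h$ containing the sampling times, with $\varphi(0,u)$ bounded. The Euler model then has $\Delta=O(h)$ on a compact set $\mathcal X$. If $\varphi$ is sufficiently smooth, a Taylor or Runge–Kutta model of order $r$ has $\Delta=O(h^r)$. The constants in these two estimates depend on the plant, the window and $\mathcal X$.

For this class and this filter, Theorem 4 thus supplies the extension to higher-order models proposed in [1]. Practical convergence is obtained by refining the integration grid while the sampling period stays fixed. Above the threshold of Theorem 2, no model of any order can help.

## 6. Conclusion

For single-output triangular systems with globally Lipschitz nonlinearities, the largest sampling period that guarantees an observer throughout the class is of order $1/(\ell\log n)$. Sufficiently far below this scale, a least-squares filter is robust to disturbances, noise and discretization error. Sufficiently far above it, the samples of some plants do not determine the state. For chains, an average rate proportional to $\ell$ suffices at every order.

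The constants in Theorems 1 and 2 have not been optimized. The gain $\mu$ is obtained by compactness and may grow with $n$, and the problem (18) is generally nonconvex. Whether a convex design can reach the logarithmic rate remains open.
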